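# A short proof that the Euclidean TSP constant is less than 0.902

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take $n$ independent uniform points in the unit square. By the Beardwood-Halton-Hammersley theorem, the length of their shortest travelling salesman tour, divided by $\sqrt n$, converges almost surely to a constant $\beta_2$. Yu and Carlsson obtained $\beta_2<0.90304$ by an extensive computation. We prove $\beta_2<0.902$ without a computer. The tour follows the classical horizontal strips, but each strip is split into two lanes and every change of lane is slightly postponed. The horizontal edge lengths then have explicit distributions, and convexity reduces the bound to a small table that can be checked with a pocket calculator. The smaller bound $0.8810$ is known by computer-aided methods, so our contribution is the simplicity of the proof.

## 1 Introduction

Write $\mathsf{TSP}(S)$ for the length of a shortest closed tour through a finite set $S\subset\mathbb R^2$. Beardwood, Halton and Hammersley [2] determined how this length grows for random points.

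**Theorem 1** (BHH theorem). *There is a constant $\beta_2$ such that, if $X_1,X_2,\ldots$ are independent and uniform in the unit square, then*

$$\frac{\mathsf{TSP}(\{X_1,\ldots,X_n\})}{\sqrt n}\to\beta_2$$

*almost surely.*

Simulations indicate that $\beta_2\approx0.71$ [1], while the arguments of [2] give $0.625\le\beta_2\le0.92117$. The main theorem of Yu and Carlsson [11] is that $\beta_2<0.90304$. We give an elementary proof of a slightly stronger statement.

**Theorem 2.** $\beta_2<0.902$.

The proof uses only Theorem 1, standard properties of the Poisson process, and calculus. Its numerical part consists of six values of one elementary function, a few exponentials, and two sums of seven terms.

### 1.1 Related work

Tours built from strips appear in [2, 6], and Daganzo [4] uses them in logistics. Steinerberger [10] lowered the upper bound of [2] by $\frac9{16}10^{-6}$ by reordering points where the path in a strip zigzags. The idea of saving length by removing zigzags is his, and it underlies our construction too.

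Yu and Carlsson [11] optimize the order within blocks of five consecutive points. They bound the resulting nine-dimensional integral on boxes found by a decision tree, trained on $7.5\cdot10^7$ samples. The journal version [3] states the bound as $0.9038$. Gaudio and Guan [7] build on that computation and reach $0.90367$ by letting points pass between adjacent strips. The best bounds we know of are $0.6421\le\beta_2\le0.8810$, due to Dong and Cao [5], whose lower bound improves on [8]. Their upper bound uses blocks of six consecutive points and a numerical bound on an eleven-dimensional integral.

We replace optimization over blocks by a single threshold rule, so no high-dimensional integral arises. The rule resembles a server alternating between two queues, but we have not found it in earlier work on $\beta_2$. Two smaller ingredients are borrowed. The function $G$ below is, up to scaling, the integrand in the bound of [2], and chords of convex functions are also used for rigorous integration in [11].

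## 2 Background

Let $\mathcal P$ be a Poisson process of intensity 1 in the plane, and put $\mathcal P_m=\mathcal P\cap(0,m)^2$. This set has the law of $\{mX_1,\ldots,mX_M\}$, where $M$ is an independent Poisson variable of mean $m^2$. Since $M/m^2\to1$ in probability, Theorem 1 shows that $\mathsf{TSP}(\mathcal P_m)/m^2\to\beta_2$ in probability. By Fatou's lemma,

$$\beta_2\le\liminf_{m\to\infty}\frac{\mathbb E\,\mathsf{TSP}(\mathcal P_m)}{m^2}.\tag{1}$$

It is therefore enough to construct a tour of $\mathcal P_m$ with small expected length.

Call a horizontal band of height 1 a *lane*. The abscissae of the points of $\mathcal P$ in a lane form a Poisson process of rate 1 on the line. The heights of these points are independent, uniform across the lane, and independent of the abscissae. Disjoint lanes are independent. These facts, and the Mecke formula used in Lemma 4, can be found in [9].

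The tour of [2] cuts the square into horizontal strips and visits the points of each strip from left to right. If a strip consists of two lanes, then on average half of the edges change lane. Such an edge has mean vertical length $1$, compared with $1/3$ for an edge within a lane. We will accept a little backtracking in exchange for fewer changes of lane.

## 3 A two-lane upper bound

Fix $\delta=1/3$. Consider the strip formed by lane $0$, which is $\mathbb R\times[0,1)$, and lane $1$, which is $\mathbb R\times[-1,0)$. Lane numbers are read modulo 2. Informally, the rule is: *stay in the current lane until you have swept it to a distance $\delta$ beyond the first unvisited point of the other lane, and then move to that point.*

To be precise, let $A_0$ be an auxiliary point in lane 0, with abscissa $s_0=-\delta$ and an independent uniform height. For $k\ge0$, let $A_{k+1}$ be the leftmost point of $\mathcal P$ in lane $k+1$ with abscissa greater than $s_k+\delta$, and let $s_{k+1}$ be its abscissa. *Run $k$* starts at $A_k$ and visits, from left to right, the points of $\mathcal P$ in lane $k$ whose abscissae lie in the window

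$$(s_k,\ s_{k+1}+\delta].$$

It then moves to $A_{k+1}$. We call this last edge the *crossing edge* of the run, and the others its *inner edges*.

The first point of lane $k$ after this window is $A_{k+2}$, so nothing is skipped. The runs therefore form a path through every point of $\mathcal P$ in the strip with positive abscissa.

Each $s_k$ is a stopping time for the pair of Poisson processes of abscissae. By the strong Markov property, the two processes to the right of $s_k$ are again independent Poisson processes of rate 1. Given $s_k$, we thus have $s_{k+1}-s_k=\delta+Z$, where $Z$ is exponential with mean 1, and the window has length

$$L=2\delta+Z.$$

The variable $Z$ is determined by lane $k+1$. Hence, given $L$, the abscissae in the window, measured from $s_k$, form a Poisson process $\Pi$ of rate 1 on $(0,L]$.

Let $D_1,\ldots,D_N$ be the gaps between consecutive elements of $\{0\}\cup\Pi$, and let $T=L-\max(\{0\}\cup\Pi)$. The inner edges have horizontal lengths $D_1,\ldots,D_N$. Since $s_{k+1}$ lies at distance $\delta$ before the end of the window, the crossing edge has horizontal length $|T-\delta|$.

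The order of the visits depends only on lanes and abscissae, so the heights remain independent and uniform. For $U,V$ independent and uniform on $[0,1]$, define

$$G(x)=\mathbb E\sqrt{x^2+(U-V)^2},\qquad H(x)=\mathbb E\sqrt{x^2+(U+V)^2}.$$

These are the mean lengths of an inner edge and of a crossing edge of horizontal length $x$. Consequently, given $s_k$, the expected length of run $k$ is the finite constant

$$C=\mathbb E\sum_{i=1}^N G(D_i)+\mathbb E\,H(|T-\delta|).\tag{2}$$

**Lemma 3.** *We have* $\displaystyle\beta_2\le\frac{C}{2(1+\delta)}=\frac38\,C$.

*Proof.* Let $m$ be a positive even integer, and let $\nu$ be the first index with $s_\nu>m$. Runs $0,\ldots,\nu-1$ form a path from $A_0$ to $A_\nu$ that contains all points of the strip with abscissa in $(0,m]$. The event $\{k<\nu\}$ equals $\{s_k\le m\}$. Conditioning on $s_k$ and summing over $k$, we find that this path has expected length $C\,\mathbb E\nu$, and likewise that

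$$\mathbb E(s_\nu-s_0)=(1+\delta)\,\mathbb E\nu.$$

Since $s_{\nu-1}\le m$, the abscissa $s_\nu$ is at most the first abscissa beyond $m+\delta$ in lane $\nu$. Each of the two lanes has such an abscissa at mean distance 1 from $m+\delta$, so $\mathbb E(s_\nu-m)\le\delta+2$. The expected length of the path is therefore $Cm/(1+\delta)+O(1)$.

Cover $(0,m)^2$ by $m/2$ strips of height 2 and build such a path in each. Traverse these paths in alternating directions. Each link between consecutive paths has expected length $O(1)$, and the edge that closes the tour has expected length $O(m)$. By the triangle inequality, skipping the vertices outside $\mathcal P_m$ does not lengthen the tour. Thus

$$\mathbb E\,\mathsf{TSP}(\mathcal P_m)\le\frac{Cm^2}{2(1+\delta)}+O(m),$$

and (1) completes the proof. $\square$

### 3.1 The horizontal lengths

Write $x_+=\max\{x,0\}$, and for $t\ge0$ put

$$p(t)=\mathbb E\sum_{i=1}^N(D_i-t)_+,\qquad q(t)=\mathbb E\,(|T-\delta|-t)_+.$$

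**Lemma 4.** *We have $\mathbb EN=5/3$ and*

$$p(t)=\begin{cases}(\frac23-t)e^{-t}+\frac12e^{-2/3},&t\le\frac23,\\[3pt] \frac12e^{2/3-2t},&t\ge\frac23,\end{cases}$$

$$q(t)=\begin{cases}2e^{-1/3}\cosh t-t-\frac23-\frac12e^{-2/3},&t\le\frac13,\\[3pt] \frac12e^{-2t},&t\ge\frac13.\end{cases}$$

*Proof.* First, $\mathbb EN=\mathbb EL=1+2\delta$. A gap longer than $u$ corresponds to a point $x\in\Pi\cap(u,L]$ such that $\Pi$ has no point in $[x-u,x)$. By the Mecke formula, the expected number of such points given $L$ is $e^{-u}(L-u)_+$. Averaging over $L=2\delta+Z$ gives

$$\mathbb E\,\#\{i:D_i>u\}=\begin{cases}(1+2\delta-u)e^{-u},&u\le2\delta,\\ e^{2\delta-2u},&u\ge2\delta.\end{cases}$$

Next, $T>u$ means that $L>u$ and that $\Pi$ has no point in $[L-u,L]$. Hence $\Pr(T>u)=e^{-u}e^{-(u-2\delta)_+}$. Adding $\Pr(T>\delta+u)$ and $\Pr(T<\delta-u)$ gives

$$\Pr(|T-\delta|>u)=\begin{cases}e^{-\delta-u}+1-e^{u-\delta},&u\le\delta,\\ e^{-2u},&u\ge\delta.\end{cases}$$

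Integrating these two displays over $u\in[t,\infty)$ yields $p(t)$ and $q(t)$. $\square$

### 3.2 Averaging over the heights

**Lemma 5.** *The functions $G$ and $H$ are convex and 1-Lipschitz, with $G(0)=1/3$ and $H(0)=1$. For $x>0$,*

$$G(x)=\frac{(1-2x^2)\sqrt{1+x^2}+2x^3}{3}+x^2\log\frac{1+\sqrt{1+x^2}}{x},\qquad H(x)=4G(x/2)-G(x).$$

*Proof.* For each $y$, the function $x\mapsto\sqrt{x^2+y^2}$ is convex and 1-Lipschitz, and averaging preserves both properties. On $y\ge0$, the density of $|U-V|$ is $2(1-y)_+$. The formula for $G$ follows by subtracting the second of the following integrals from the first:

$$2\int_0^1\sqrt{x^2+y^2}\,dy=\sqrt{1+x^2}+x^2\log\frac{1+\sqrt{1+x^2}}{x},$$

$$2\int_0^1y\sqrt{x^2+y^2}\,dy=\frac23\left((1+x^2)^{3/2}-x^3\right).$$

The density of $U+V$ on $y\ge0$ is $(2-y)_+-2(1-y)_+$. Integrating $\sqrt{x^2+y^2}$ against it, and substituting $y=2y'$ in the first term, gives $H(x)=4G(x/2)-G(x)$. Finally, $G(0)=\mathbb E|U-V|=1/3$ and $H(0)=\mathbb E(U+V)=1$. $\square$

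## 4 Numerical evaluation

Lemma 4 lets us compute the expectations in (2) exactly when $G$ and $H$ are replaced by piecewise linear functions. It remains to choose two such functions lying above $G$ and $H$.

### 4.1 Two piecewise linear majorants

With $t_j,a_j,b_j$ as in Table 1, define

$$\widehat G(x)=\frac13+\sum_{j=0}^5a_j(x-t_j)_+,\qquad \widehat H(x)=1+\sum_{j=0}^5b_j(x-t_j)_+.$$

The coefficients come from rounding the slopes of the chords of $G$ and $H$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $t_j$ | 0 | 1/6 | 1/3 | 2/3 | 4/3 | 8/3 |
| $a_j$ | 0.349 | 0.303 | 0.167 | 0.111 | 0.049 | 0.021 |
| $b_j$ | 0.107 | 0.182 | 0.195 | 0.225 | 0.172 | 0.119 |
| $G(t_j)$ | 1/3 | 0.39146 | 0.50002 | 0.77305 | 1.39276 | 2.69749 |
| $\widehat G(t_j)$ | 1/3 | 0.39150 | 0.50017 | 0.77317 | 1.39317 | 2.69850 |
| $H(t_j)$ | 1 | 1.01778 | 1.06582 | 1.22705 | 1.69944 | 2.87353 |
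| $\widehat H(t_j)$ | 1 | 1.01783 | 1.06600 | 1.22733 | 1.70000 | 2.87467 |
| $p(t_j)\le$ | 0.9234 | 0.6800 | 0.4956 | 0.2568 | 0.0677 | 0.0048 |
| $q(t_j)\le$ | 0.5097 | 0.3630 | 0.2568 | 0.1318 | 0.0348 | 0.0025 |

*Table 1: The rows $t_j,a_j,b_j$ are exact. The next four rows are exact for $j=0$ and otherwise within $10^{-5}$ of the true values. The last two rows are the values from Lemma 4, rounded up.*

**Lemma 6.** *For all $x\ge0$, we have $G(x)\le\widehat G(x)$ and $H(x)\le\widehat H(x)$.*

*Proof.* At $x=\frac1{12},\frac16,\frac13,\frac23,\frac43,\frac83$, the formula of Lemma 5 gives the following values of $G$, each within $10^{-6}$:

$$0.352311,\quad0.391460,\quad0.500024,\quad0.773050,\quad1.392755,\quad2.697493.$$

Through $H(x)=4G(x/2)-G(x)$, these six numbers also give the values of $H$ in Table 1. The table shows that both inequalities hold at every $t_j$.

On each interval $[t_j,t_{j+1}]$, the functions $G$ and $H$ are convex while $\widehat G$ and $\widehat H$ are affine, so the inequalities hold throughout the interval. On $[t_5,\infty)$, both $\widehat G$ and $\widehat H$ have slope $\sum a_j=\sum b_j=1$, and the inequalities persist because $G$ and $H$ are 1-Lipschitz. $\square$

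### 4.2 Results

*Proof of Theorem 2.* By Lemmas 4 and 6 and Table 1,

$$\begin{aligned}\mathbb E\sum_{i=1}^NG(D_i)&\le\frac13\,\mathbb EN+\sum_{j=0}^5a_j\,p(t_j)\\ &\le\frac59+0.32227+0.20604+0.08277+0.02851+0.00332+0.00011<1.1986,\\[6pt] \mathbb E\,H(|T-\delta|)&\le1+\sum_{j=0}^5b_j\,q(t_j)\\ &\le1+0.05454+0.06607+0.05008+0.02966+0.00599+0.00030<1.2067.\end{aligned}$$

Thus $C<2.4053$ by (2), and Lemma 3 gives

$$\beta_2\le\frac38\,C<\frac38\cdot2.4053=0.9019875<0.902.\qquad\square$$

**Remark 7.** The source of the saving is easy to see. With $\delta=0$, our path is the left-to-right path of [2] in a strip of height 2. With $\delta=1/3$, the long-run proportion of crossing edges falls from $1/2$ to $3/8$, so the mean vertical length of an edge falls from $2/3$ to $7/12$. The mean horizontal length rises only from $1/2$ to $\frac38(p(0)+q(0))=\frac34e^{-1/3}\approx0.537$.

## 5 Conclusions and future work

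A fixed delay in changing lanes is enough to prove $\beta_2<0.902$, and hence the bound $\beta_2<0.90304$ of [11], by a calculation that can be done by hand. The lane height, the delay and the nodes $t_j$ were chosen for convenience and are not optimized. One could also use more lanes, or let the delay depend on the heights of the points. We do not know whether such a rule can reach the bound $0.8810$ of [5] with a comparably short analysis.
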